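# Qualitative Numerical Planning and FOND Planning: A Short Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative numerical problem (QNP) is a planning problem with non-negative variables that actions raise or lower by unspecified amounts. The main theorem of Bonet and Geffner (2020) says that QNPs and fully observable non-deterministic (FOND) problems, under strong cyclic semantics, reduce to each other in polynomial time. Their reduction into FOND planning makes the planner manage a stack of variables and a hierarchy of counters. We give a short, self-contained proof in which the planner manages nothing. The boolean abstraction of the QNP is extended with a clock that ticks at every action and is set back by decrements, and the clock must not overflow. A solution of the QNP then solves the FOND problem as it stands, and a memoryless solution of the QNP can be read off any solution of the FOND problem. The opposite reduction needs only two numerical variables.

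## 1. Introduction

Qualitative numerical problems (QNPs) add to classical planning a set of numerical variables that can be incremented, decremented, and tested for zero, with no control over the size of the changes. They were proposed as a model for plans with loops by Srivastava, Zilberstein, Immerman, and Geffner (2011). Forgetting the numbers turns a QNP into a fully observable non-deterministic (FOND) problem, but a solution of that problem solves the QNP only if its loops terminate.

Bonet and Geffner (2020) showed that termination can be compiled away. Their main theorem is that QNPs and FOND problems reduce to each other in polynomial time, so that plan existence for QNPs is EXP-complete. The hard direction goes from QNPs to FOND problems. It introduces a stack of variables, a counter for each stack depth, a top counter, and actions for operating them. The completeness proof must then build a policy that drives this machinery, which it does from the nested components found by the termination test SIEVE. The soundness proof yields a controller with memory, and whether the memory can be removed is left open.

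In this work we prove the theorem with a different reduction. We add a clock whose update takes two lines and leaves no choice to the planner. A short induction shows that, under a terminating policy, the clock never exceeds the number of boolean states. This gives completeness, with the same policy. A lexicographic argument shows that a loop on which the clock makes no progress terminates. This gives soundness, and it produces a memoryless policy directly.

We also simplify the opposite reduction, and in doing so repair a fault in its treatment of fairness. Both reductions apply to all instances, and both convert solutions, given as explicit policy graphs, in polynomial time. The only result that we import is the EXP-completeness of FOND planning, which serves only to draw the same conclusion for QNPs.

The paper is organized as follows. We first recall FOND problems, QNPs, and termination. We then give the two reductions and prove their properties, and finally discuss related work.

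## 2. FOND Planning

A FOND problem $P=\langle F,I,O,G\rangle$ has a set $F$ of atoms, a set $O$ of actions, and consistent sets of literals $I$ and $G$. States are truth valuations of $F$. The initial state makes true exactly the atoms in $I$, and the goal states are those that satisfy $G$. An action $a$ is applicable in the states that satisfy its set $Pre(a)$ of literals. It has one or more effects $E_1\mid\cdots\mid E_k$, whose *outcomes* $E_i$ are sets of literals. A successor state results from choosing one outcome of each effect and making the chosen literals true. Every such choice is assumed to be consistent.

A *policy* $\pi$ is a partial map from states to actions. Its *graph* $\mathcal G(\pi)$ is generated from the initial state. A non-goal node $s$ where $\pi(s)$ is defined and applicable has one edge for each choice of outcomes, leading to the resulting successor. Other nodes have no outgoing edges. Paths may repeat nodes, and a *cycle* is a path with at least one edge that ends where it starts. The policy is

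- *closed* if $\pi(s)$ is defined and applicable at every non-goal node $s$;
- a *strong cyclic solution*, or just a *solution*, if every node has a path to a goal node;
- a *strong solution* if, in addition, there are no cycles.

The last two notions are standard (Cimatti, Pistore, Roveri, & Traverso, 2003). Every solution is closed. In statements about running time, an input policy is given by its graph. An output policy is a list of rules "if these literals hold, do this action", of which a table is a special case.

It is convenient to let an action run a *program*. This is a non-empty sequence of instructions, each of which is either an effect $E_1\mid\cdots\mid E_k$ or an assignment $z:=g(x,y)$, for atoms $x,y,z$ and a boolean function $g$. Actions with several effects are a special case. A problem is *plain* if each action consists of a single effect.

**Theorem 1 (Programs).** *A FOND problem with programs can be turned in polynomial time into a plain one. Solutions and strong solutions correspond, by adding or omitting forced actions.*

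*Proof.* Add an atom $ready$ to $F$, $I$, and $G$. For an action $a$ with $h$ instructions, add atoms $pc(a,1),\dots,pc(a,h)$, and let $pc(a,h+1)$ stand for $ready$. The action $a$ now also requires $ready$, and its only effect is to replace $ready$ by $pc(a,1)$. Instruction $j$ becomes an action that requires $pc(a,j)$, performs the instruction, and replaces $pc(a,j)$ by $pc(a,j+1)$. For an assignment, we use one such action for each valuation of $x$ and $y$, with that valuation as a further precondition.

In a reachable state where $ready$ is false, exactly one action is applicable. These forced actions restore $ready$ in $h$ steps, and their possible results are exactly those of the program. Hence the graphs of corresponding policies differ only in that edges are replaced by paths of length $h+1$. ∎

## 3. Qualitative Numerical Problems

A QNP $Q=\langle F,V,I,O,G\rangle$ has atoms $F$ and a set $V$ of variables over the non-negative reals. The literals $X=0$ and $X>0$, for $X\in V$, may occur in $I$, in $G$, and in preconditions. An action, written $\langle \text{preconditions};\ \text{effects}\rangle$, has deterministic effects on atoms and may *increment* ($X{\uparrow}$) or *decrement* ($X{\downarrow}$) variables. No action does both to the same variable, and an action that decrements $X$ requires $X>0$.

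An increment raises the variable, and a decrement lowers it, by an arbitrary positive amount that keeps it non-negative. In an *$\epsilon$-trajectory*, each change has size at least $\epsilon$ or takes the variable to zero.

A *boolean state* records the values of the atoms and which variables are zero. The initial states are those in which the true atoms and the true conditions $X=0$ are exactly the ones in $I$, so they share one boolean state. A policy is a partial map from boolean states to actions. In particular, it has no memory.

**Definition 2 (Solution).** A trajectory of $\pi$ from an initial state is *maximal* if it continues until a goal state is reached or $\pi$ prescribes no applicable action, and forever if neither happens. The policy $\pi$ *solves* $Q$ if, for every $\epsilon>0$, all of its maximal $\epsilon$-trajectories reach a goal state.

## 4. Direct Translation and Termination

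The *direct translation* $T_D(Q)$ is the FOND problem that treats each $X=0$ as an atom, with negation $X>0$. It replaces $X{\uparrow}$ by the effect $X>0$, and $X{\downarrow}$ by the effect $X>0\mid X=0$. Its states are the boolean states of $Q$, so the two problems have the same policies. The graph of a policy for $Q$ is its graph in $T_D(Q)$.

**Definition 3 (Termination).** A policy $\pi$ for $Q$ is *terminating* if, on every cycle of $\mathcal G(\pi)$, some variable is decremented and not incremented.

The following characterization is due to Srivastava et al. (2011). We include a proof.

**Theorem 4.** *A policy solves $Q$ iff it is closed and terminating. In that case it also solves $T_D(Q)$.*

*Proof.* Trajectories of $\pi$ project to paths of $\mathcal G(\pi)$. Let $\pi$ be closed and terminating. A maximal $\epsilon$-trajectory that misses the goal is infinite, and the nodes that it visits infinitely often are those of a cycle. So some $X$ is decremented infinitely often and incremented finitely often. Once the increments stop, finitely many decrements take $X$ to zero, after which none is applicable. This is a contradiction.

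Conversely, consider a path from the initial node, finite or infinite, on which every variable that is decremented infinitely often is also incremented infinitely often. We claim that it is the projection of a $1$-trajectory. At each point of the path, let $d_X$ be the number of decrements of $X$ that remain before its next increment, or that remain in all if there is no such increment. This number is finite. Start each positive $X$ at $d_X+1$. Let each increment add $d_X+1$, with $d_X$ taken just after the increment. Let each decrement subtract $1$ if the path keeps $X>0$, and set $X$ to zero otherwise. A positive $X$ then always exceeds $d_X$, so the values agree with the path.

Now let $\pi$ solve $Q$. The claim for finite paths shows that $\pi$ is closed. It is terminating, since going forever around a cycle that violates Definition 3 would give an infinite $1$-trajectory that misses the goal. Finally, each node is reached by a $1$-trajectory, and extending this to a maximal one gives a path from the node to a goal. ∎

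## 5. First Reduction: FOND Problems into QNPs

By Theorem 1 we may assume that $P$ is plain. Let $E^a_1\mid\cdots\mid E^a_{k_a}$ be the effect of $a$. Repeating an outcome if necessary, we assume $k_a\ge2$, and we read indices modulo $k_a$.

Like Bonet and Geffner, we go around the outcomes while decrementing a variable $X$, and take the outcome at which $X$ becomes zero. We add two things. The planner chooses the starting outcome, and each move to the next outcome is charged to a budget $Y$ that is never refilled.

**Definition 5 (Reduction $R$).** The QNP $R(P)$ has the atoms of $P$, new atoms $idle$ and $at(a,i)$, and two variables $X$ and $Y$. Its initial situation is $I\cup\{idle,\,X>0,\,Y>0\}$ and its goal is $G$. Its actions, for $a\in O$ and $1\le i\le k_a$, are

$$
\begin{aligned}
Try(a,i)&=\langle\, idle,\ Pre(a),\ X>0;\ \ \neg idle,\ at(a,i),\ X{\downarrow}\,\rangle,\\
Next(a,i)&=\langle\, at(a,i),\ X>0,\ Y>0;\ \ \neg at(a,i),\ at(a,i+1),\ X{\downarrow},\ Y{\downarrow}\,\rangle,\\
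Take(a,i)&=\langle\, at(a,i),\ X=0,\ Y>0;\ \ \neg at(a,i),\ idle,\ E^a_i,\ X{\uparrow}\,\rangle,\\
Fin&=\langle\, Y=0;\ \ G\,\rangle.
\end{aligned}
$$

**Theorem 6 (FOND to QNP).** *The map $R$ is computable in polynomial time, and $P$ has a solution iff $R(P)$ has one. Solutions can be converted in both directions in polynomial time.*

*Proof.* For a state $s$ of $P$, let $\hat s$ extend $s$ with $idle$, $X>0$, and $Y>0$, all $at$ atoms being false. Only $Try$ actions are applicable in $\hat s$. In each reachable non-goal state not of this form, exactly one action is applicable. After $Try(a,i)$ is done in a non-goal $\hat s$, the idle states that can come next are exactly the $\hat t$ for the successors $t$ of $s$ under $a$. If $Next$ is not used on the way, $t$ is the successor given by $E^a_i$.

Let $\sigma$ solve $P$. At each non-goal node $s$ of $\mathcal G(\sigma)$, choose an outcome $i$ of $\sigma(s)$ that lowers the distance to the goal in that graph. Put $\pi(\hat s)=Try(\sigma(s),i)$, and let $\pi$ take the forced action in non-idle states. Then $\pi$ is closed. A cycle without $Next$ would alternate $Try$ and $Take$ and lower the distance in every round, which is impossible. So every cycle decrements $Y$, which no action increments. By Theorem 4, $\pi$ solves $R(P)$.

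Let $\pi$ solve $R(P)$, so that it is closed and terminating. Put $\sigma(s)=a$ when $\pi(\hat s)=Try(a,i)$. For each node $s$ of $\mathcal G(\sigma)$, the state $\hat s$ is a node of $\mathcal G(\pi)$. Follow from $\hat s$ the path on which every $Try$ results in $X=0$. It alternates $Try$ and $Take$. It cannot repeat a node, because the resulting cycle would decrement only $X$ and would also increment it. So it ends in a goal, and it projects to a path from $s$ to a goal in $\mathcal G(\sigma)$.

The construction and the two conversions clearly take polynomial time. ∎

Let $R'(P)$ be $R(P)$ without the variable $Y$ and the action $Fin$.

**Theorem 7 (Strong FOND to QNP).** *$P$ has a strong solution iff $R'(P)$ has a solution, with the same conversions.*

*Proof.* If $\sigma$ is strong, no cycle of $\mathcal G(\pi)$ contains an idle state. Each cycle thus consists of $Next$ actions, which decrement $X$ and do not increment it. Conversely, if $\pi$ solves $R'(P)$, then $\sigma$ solves $P$ as before. A cycle of $\mathcal G(\sigma)$ would give a cycle of $\mathcal G(\pi)$ on which $Take$ increments the only variable, contrary to termination. ∎

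In place of $Y$, Bonet and Geffner use a variable for each outcome of each action. It is incremented when that outcome occurs and decremented when another outcome of the action does. This enforces fairness per action rather than per state, and so their reduction, as printed, loses some solvable problems.

**Example.** The task is to toss two heads in a row. All atoms are initially false, the goal is $g$, and the actions are
$$\langle\neg t;\ \{t,h\}\mid\{t,\neg h\}\rangle,\quad \langle t,\neg h;\ \neg t,\neg p\rangle,\quad \langle t,h,\neg p;\ \neg t,p\rangle,\quad \langle t,h,p;\ g\rangle .$$
Every move is forced, and the resulting policy is strong cyclic. Alternating heads and tails, however, avoids the goal while incrementing $X$ and both outcome variables infinitely often. Their QNP therefore has no solution. In $R(P)$ the planner always asks for heads, and each tail is charged to $Y$. ∎

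## 6. Second Reduction: QNPs into FOND Problems

We extend $T_D(Q)$ with a clock $c$ that ticks at every action. A decrement of $X$ first sets the clock back to the lowest reading that it has had since $X$ was last incremented, or since the start if it never was. A register $r_X$ stores this reading.

**Definition 8 (Clock).** A *clock value* $m$ consists of natural numbers $c$ and $r_X$, for $X\in V$, with $r_X\le c$. An action $a$ of $Q$ turns $m$ into the clock value $m\cdot a$ given by

$$
\begin{aligned}
c'&=1+\min\bigl(\{c\}\cup\{r_X : a\text{ decrements }X\}\bigr),\\
r'_X&=\begin{cases}c'&\text{if $a$ increments $X$,}\\ \min(r_X,c')&\text{otherwise.}\end{cases}
\end{aligned}
$$

**Example.** Start with all numbers at zero. If $X{\downarrow}$ and $X{\uparrow}$ alternate, $(c,r_X)$ runs through $(1,0),(2,2),(3,2),(4,4),\dots$ without bound. Now take two nested loops, where the outer action has effects $X{\downarrow},Y{\uparrow}$ and the inner action has effect $Y{\downarrow}$. Then $r_X=0$, $r_Y\le 1$, and $c\le2$ hold forever. ∎

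**Definition 9 (Reduction $T$).** Let $n=|F|+|V|$. The FOND problem $T(Q)$ is $T_D(Q)$ extended with a clock value, initially all zeros. Each action $a$ gets the extra precondition $c<2^{n+1}$ and the extra effect $m:=m\cdot a$.

## 7. Properties

**Theorem 10.** *$T(Q)$ can be written as a plain FOND problem in polynomial time.*

*Proof.* No number exceeds $2^{n+1}$, so each is stored in $n+2$ atoms. The extra precondition says that the top bit of $c$ is false. The update consists of one addition of $1$ and at most $2|V|$ minima of two numbers, each computed by a boolean circuit with $O(n)$ gates. We append to the effects of $a$ one assignment per gate, writing to a scratch atom, followed by assignments that copy the results back. Theorem 1 does the rest. ∎

By Theorem 1, it suffices to argue about $T(Q)$ with each program taken as a single step. A state of $T(Q)$ lies *over* the boolean state of $Q$ that it extends. The scratch atoms are written before they are read, and play no further role.

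### 7.1 Soundness

Identify the variables with $1,\dots,\ell$. The *key* of a clock value $m$ is the tuple
$$key(m)=(e_1,\dots,e_\ell,c),$$
where $e_1<\dots<e_\ell$ are the pairs $(r_X,X)$ in increasing order. Both pairs and keys are compared lexicographically.

**Theorem 11.** *Let $a_1,\dots,a_h$ be actions, with $h\ge1$. Let $m_1,\dots,m_{h+1}$ be clock values such that $m_{h+1}=m_1$ and $key(m_i\cdot a_i)\le key(m_{i+1})$ for all $i$. Then some variable is decremented by one of the actions and incremented by none.*

*Proof.* The *level* of a step from $m$ to $m\cdot a$ is the first position in $key(m)$ whose variable is incremented or decremented by $a$. It is $\ell+1$ if there is no such position. We claim:

> $(\ast)$ A step of level $p$ preserves the first $p-1$ entries of the key. It preserves entry $p$ if $p\le\ell$ and it decrements the variable of that entry. Otherwise it strictly raises entry $p$.

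If $p=\ell+1$, the step only adds $1$ to $c$. Otherwise let $e_p=(r,X)$. The number $c$ and the registers of all decremented variables are at least $r$, so $c'>r$. Hence the pairs before $e_p$ do not change. Each pair after $e_p$ either does not change or gets the value $c'$, so it remains greater than $e_p$. The pair $e_p$ itself is unchanged if $X$ is decremented, and becomes $(c',X)>e_p$ if $X$ is incremented. This proves $(\ast)$.

Let $p$ be the least level among the $h$ steps. By $(\ast)$ and the hypothesis, the prefix of length $p$ of the key never decreases along
$$m_1,\ m_1\cdot a_1,\ m_2,\ m_2\cdot a_2,\ \dots,\ m_{h+1}=m_1 .$$
It is therefore constant. By $(\ast)$ again, $p\le\ell$, and every step of level $p$ decrements the variable $X$ in position $p$, which is the same throughout. There is at least one such step, and steps of higher level do not affect $X$. ∎

**Theorem 12 (Soundness).** *From a solution $\sigma$ of $T(Q)$, a policy $\pi$ that solves $Q$ can be computed in polynomial time.*

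*Proof.* Let $S$ be the set of boolean states that have a node of $\mathcal G(\sigma)$ over them. For $s\in S$, choose such a node $u_s$ whose clock value $m_s$ has the largest key. Put $\pi(s)=\sigma(u_s)$ if $s$ is not a goal.

The initial boolean state is in $S$. Let $s\in S$ be a non-goal state. As $\sigma$ is closed, $a=\pi(s)$ is defined and is applicable in $u_s$, hence also in $s$. Each successor $t$ of $s$ under $a$ has a successor of $u_s$ over it, with clock value $m_s\cdot a$. Thus $t\in S$ and
$$key(m_s\cdot a)\le key(m_t).$$
It follows that all nodes of $\mathcal G(\pi)$ are in $S$, that $\pi$ is closed, and that Theorem 11 applies to every cycle of $\mathcal G(\pi)$. So $\pi$ is terminating, and it solves $Q$ by Theorem 4. ∎

Theorem 11 also applies to the cycles of $\mathcal G(\sigma)$. By the first paragraph of the proof of Theorem 4, one may therefore also execute $\sigma$ itself on $Q$, with the added atoms as memory.

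### 7.2 Completeness

**Theorem 13.** *Let $\pi$ solve $Q$, and let $s_1,\dots,s_h$ be a path of non-goal nodes of $\mathcal G(\pi)$ with at most $k$ distinct nodes. From any clock value, applying $\pi(s_1),\dots,\pi(s_h)$ raises $c$ by at most $k$.*

*Proof.* We use induction on $k$, the empty path being trivial. It suffices to find $i\ge1$ such that $s_i$ does not occur later in the path and the first $i$ actions raise $c$ by at most $1$. The rest of the path then has at most $k-1$ distinct nodes.

If $s_1$ does not occur again, take $i=1$. Otherwise let $C$ be the strongly connected component of $s_1$ in the graph formed by the nodes and edges of the path. If $s_j\in C$, then every earlier node of the path is reachable from $s_1$ and reaches $s_j$. So the visits to $C$ form a prefix of the path.

Some cycle visits exactly the nodes of $C$. As $\pi$ is terminating, some variable $X$ is decremented in $C$ and not incremented in $C$. Let $i$ be the last position of the prefix at which $X$ is decremented. Then $s_i$ does not occur later, as that occurrence would also be in the prefix and decrement $X$.

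The register $r_X$ starts at or below the initial value $c_0$ of $c$, and it cannot grow unless $X$ is incremented. Hence step $i$ sets $c$ to at most $1+r_X\le 1+c_0$. ∎

**Theorem 14 (Completeness).** *If $\pi$ solves $Q$, then $\pi$, ignoring the added atoms, solves $T(Q)$.*

*Proof.* There are $2^n$ boolean states. By Theorem 13, $c\le2^n$ in every state of $T(Q)$ that $\pi$ reaches, so the extra precondition never fails. Thus every path of $\mathcal G(\pi)$ from a node $s$ can be followed in $T(Q)$ from any reached state over $s$. By Theorem 4, one of these paths ends in a goal. ∎

Theorems 6, 10, 12, and 14 together give the main result.

**Theorem 15 (Equivalence).** *QNPs and FOND problems with strong cyclic solutions reduce to each other in polynomial time. Under either reduction, a solution of one problem, given by its policy graph, is converted in polynomial time into a solution of the other. Plan existence for QNPs is EXP-complete.*

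The last sentence follows from the first because deciding whether a FOND problem has a strong cyclic solution is EXP-complete (Littman, 1997; Rintanen, 2004).

## 8. Related Work

QNPs, the direct translation, and SIEVE are due to Srivastava et al. (2011). The choice of $X$ in the proof of Theorem 13 is one step of SIEVE, applied to a single path. The statements of Theorems 7 and 15, the loop over outcomes, and the idea of enforcing termination with exponentially bounded counters come from Bonet and Geffner (2020). Later work extends QNPs with explicit fairness assumptions (Rodriguez, Bonet, Sardina, & Geffner, 2022) and develops new solvers (Shi, Dong, & Liu, 2025). We know of no other direct proof of the equivalence.

Termination is a Rabin condition with one pair per variable, and several of our ideas come from the theory of infinite games. That memoryless strategies suffice for Rabin conditions is classical (Emerson, 1985; Klarlund, 1994), and keeping an extremal copy of each state, as in Theorem 12, is a standard way of proving it. Our keys act as Rabin progress measures, and the least-level argument in Theorem 11 is the usual one for such measures (Klarlund & Kozen, 1991; Piterman & Pnueli, 2006; Majumdar, Sağlam, & Thejaswini, 2024). Those measures are obtained from a decomposition of the whole graph or from a fixed-point computation, whereas the clock is computed from the actions seen so far.

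Bounded counters have been used to reduce parity and Muller games to safety games (Bernet, Janin, & Walukiewicz, 2002; Neider, Rabinovich, & Zimmermann, 2014). Automata whose counters are updated by minima and increments were studied by Bojańczyk and Toruńczyk (2009). To our knowledge, the clock of Definition 8 and its bound in Theorem 13 are new. The budget $Y$ adapts the known device of replacing a random move by a game in which one player pays for choosing the outcome (Chatterjee, Jurdziński, & Henzinger, 2003).

Membership of QNP plan existence in EXP can also be obtained by running an algorithm for Rabin games on the boolean states (Emerson & Jutla, 1988; see Di Stasio & Vardi, 2026, for a recent account). A reduction into FOND planning then follows from EXP-hardness. That route rests on the correctness of such an algorithm, on memoryless determinacy, and on a simulation of Turing machines. The reduction $T$ needs none of these.

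## 9. Conclusions

We have given a short proof that QNPs and strong cyclic FOND planning are polynomially equivalent. In one direction, two numerical variables capture fair non-determinism. In the other, a clock with one register per variable captures termination, leaves the solutions of the QNP unchanged, and yields memoryless policies. The translations have not been implemented, and how well FOND planners handle the clock remains to be seen.
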